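# A SHORT CONVERGENCE PROOF FOR THE DC CUTTING ANGLE METHOD WITH GLOBALLY SOLVED RELAXED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm DCECAM of Ferrer, Bagirov and Beliakov is designed to minimize a difference $f-g$ of continuous convex functions on a compact set, using saw-tooth underestimates of the Lipschitz function $f$. In this paper, we deduce their convergence theorem from one chain of inequalities: if each relaxed problem is solved globally, as their proof assumes, then every limit point of the iterates is a global minimizer. The argument uses no lemmas, supergradients or convexity. Their description of the algorithm instead selects iterates among the local minimizers of the underestimate, and we show that the theorem is false in general for that rule. On simplices and boxes, we show that it holds once the local minimizers on all faces are admitted.

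**Key words:** DC programming, Cutting Angle method, global convergence.

**Mathematics Subject Classification (2020):** 90C26, 90C30.

## 1 Introduction

Many nonconvex optimization problems ask for the minimum of a difference of convex (DC) functions $f-g$ on a compact set. A standard approach replaces the objective by an underestimate, minimizes the underestimate, and improves it at the point just found (see [6]).

This scheme goes back to Cheney and Goldstein [2] and Kelley [7] for convex programs, and to Piyavskii [11] and Shubert [13] for Lipschitz programs. Pallaschke and Rolewicz [8] and Rubinov [12] treat it in the setting of abstract convexity, which includes the Extended Cutting Angle Method (ECAM) of Beliakov [1]. Ferrer, Bagirov and Beliakov [4] apply the underestimates of ECAM to $f$ alone, so that $g$ need not be Lipschitz. Their main result [4, Theorem 6.1] says that all limit points of the resulting algorithm, DCECAM, are global minimizers. Pirani and Ulus [10] obtain the same conclusion for an algorithm with affine cuts. For gradient cuts of a $C^2$ component, Pirani [9] bounds the number of iterations by a packing argument.

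In this paper, we prove the theorem of [4] by evaluating one earlier support function at a later iterate and passing to the limit. This comparison is a classical device of cutting plane theory [7], and it appears in the DC setting in [9, Lemma 7.1]. Our observation is that for DCECAM it is the entire proof.

The statement needs some care, because [4] contains two rules for choosing the next iterate. The convergence proof there uses a global minimizer of the relaxed problem. For this rule we prove the theorem in full, under weaker hypotheses. The description of the algorithm searches only the local minimizers of the underestimate of $f$. For this second rule the theorem is false without further assumptions.

The paper is organized as follows. Section 2 fixes the assumptions, and Section 3 describes the algorithm and its two rules. Section 4 contains the convergence proof. Section 5, on which that proof does not depend, gives a counterexample for the second rule and repairs it on simplices and boxes. Section 6 compares our argument with earlier ones.

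## 2 Preliminaries

As usual for cutting angle methods, we append a slack coordinate and identify $\mathbb{R}^n$ with the hyperplane
$$E:=\Big\{x\in\mathbb{R}^{n+1}:\ \sum_{i=1}^{n+1}x_i=1\Big\}.$$
Let $D\subset E$ be nonempty and compact, and let $f,g:D\to\mathbb{R}$ be continuous. We consider the program
$$\begin{array}{rl}\text{minimize} & f(x)-g(x)\\ \text{subject to:} & x\in D,\end{array}\tag{1}$$
and denote its optimal value by $\mu$.

Fix constants $C_1,\dots,C_{n+1}>0$ and put
$$p(v):=\max_{i=1,\dots,n+1}C_iv_i.$$
The function $p$ is continuous, positively homogeneous and subadditive, and $p(0)=0$.

**Definition 2.1** *A function $\psi:D\to\mathbb{R}$ is called $p$-Lipschitz if*
$$\psi(x)-\psi(y)\le p(x-y)\quad\text{for all }x,y\in D.\tag{2}$$

Throughout the paper, $f$ is assumed to be $p$-Lipschitz. This says exactly that the support functions defined below lie under $f$, wherever in $D$ they are built. It is the role of the Lipschitz constant in [4].

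Every Lipschitz function satisfies (2) when the $C_i$ are large enough. For instance, if $L$ is a Lipschitz constant for the norm $\|\cdot\|_1$, then $C_i\ge 2nL$ suffices, since $\|v\|_1\le 2n\max_i v_i$ whenever $\sum_i v_i=0$.

## 3 A short description of DCECAM

The algorithm starts from one or more points of $D$. Given $x^0,\dots,x^k$, it forms the support functions
$$h_j(x):=\min_{i=1,\dots,n+1}\big(f(x^j)-C_i(x^j_i-x_i)\big)=f(x^j)-p(x^j-x)\tag{3}$$
and the saw-tooth underestimate
$$H^k(x):=\max_{j=0,\dots,k}h_j(x).$$
By (2), $H^k\le f$ on $D$. The *relaxed problem* is to minimize $H^k-g$ on $D$. The two rules for the next iterate are as follows.

- **Rule (G):** $x^{k+1}$ minimizes $H^k-g$ over $D$.
- **Rule (L):** $x^{k+1}$ minimizes $H^k-g$ over the set of local minimizers of $H^k$ on $D$.

Rule (G) is the one analyzed in [4, Section 6]. It enters in the proof of Lemma 6.2 there, as the equality
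$$f_{k-1}(x^k)-g(x^k)=\min_{x\in D}\big(f_{k-1}(x)-g(x)\big),$$
in which $f_{k-1}$ stands for $H^{k-1}$. Rule (L) is formula (23) of [4]. Since we study limit points, the algorithm is run without a stopping test.

## 4 Convergence of DCECAM

**Theorem 4.1** *Let $D$ be compact, $f$ be $p$-Lipschitz and $g$ be continuous. Suppose that $\{x^k\}\subset D$ is generated by rule (G) or, more generally, satisfies*
$$H^{k-1}(x^k)-g(x^k)\le\mu\quad\text{for all large }k.\tag{4}$$
*Then every limit point $x^*$ of $\{x^k\}$ is a global minimizer of the program (1).*

**Proof.** Rule (G) gives (4), because $H^{k-1}\le f$. By (3) and (4), for all large $k$ and all $j<k$,
$$f(x^j)-p(x^j-x^k)-g(x^k)\ \le\ H^{k-1}(x^k)-g(x^k)\ \le\ \mu.\tag{5}$$
Let $j<k$ run through the pairs of consecutive indices of a subsequence converging to $x^*\in D$. By continuity, the left side of (5) tends to $f(x^*)-g(x^*)$. Hence $f(x^*)-g(x^*)\le\mu$. $\square$

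The convergence of the lower and upper bounds, an intermediate step in [4], now follows as a consequence.

**Corollary 4.1** *Under the assumptions of Theorem 4.1 and rule (G), both $H^{k-1}(x^k)-g(x^k)$ and $f(x^k)-g(x^k)$ converge to $\mu$.*

**Proof.** After the initial points, the first sequence equals $\min_D(H^{k-1}-g)$ and so is nondecreasing. By (5), it tends to $\mu$ along any convergent subsequence of $\{x^k\}$, and such a subsequence exists by compactness. The claim for the second sequence follows from Theorem 4.1, compactness and continuity. $\square$

## 5 Selection among local minimizers

In this section we examine rule (L).

### 5.1 A counterexample

**Example 5.1** Let $D\subset\mathbb{R}^3$ be the unit simplex with vertices $e^1,e^2,e^3$. Take $C_1=C_2=C_3=1$ and
$$f(x):=\max\{x_1,x_2,x_3\},\qquad g(x):=-x_3.$$
Both functions are convex and Lipschitz on $\mathbb{R}^3$, and $f$ satisfies (2). On $D$, the support function built at $e^i$ is $x\mapsto x_i$. From $x^0=e^1$, rule (L) proceeds as follows.

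- $H^0(x)=x_1$. Its local minimizers form the edge $x_1=0$, on which $H^0-g=x_3$. Thus $x^1=e^2$.
- $H^1(x)=\max\{x_1,x_2\}$. This convex function has $e^3$ as its only local minimizer, so $x^2=e^3$.
- $H^2=f$, and hence $H^k=f$ for all $k\ge2$. The only local minimizer of this convex function is $c:=(\frac13,\frac13,\frac13)$, so $x^k=c$ for all $k\ge3$.

The values of $f-g$ at $e^1,e^2,e^3,c$ are $1,1,2,\frac23$, while its value at $(\frac12,\frac12,0)$ is $\frac12$. Therefore neither the limit nor any iterate is a global minimizer. The same sequence results if the algorithm is initialized with the three vertices.

### 5.2 Convergence on simplices and boxes

The point missed in Example 5.1 is a local minimizer of the restriction of $H^2$ to an edge. This suggests the following rule for a polytope $D$, whose faces include the vertices and $D$ itself.

- **Rule (F):** $x^{k+1}$ minimizes $H^k-g$ over the points that are local minimizers of $H^k$ on some face of $D$.

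We consider nonempty polytopes of the form
$$\{x\in E:\ a_i\le x_i\le b_i,\ i=1,\dots,n+1\}.\tag{6}$$
The unit simplex has this form. So does a box in $\mathbb{R}^n$, with redundant bounds on the slack coordinate. A nonempty face of (6) is obtained by turning some inequalities into equalities, so it again has the form (6).

The first lemma reflects the known description of a saw-tooth underestimate by cones placed at its local minima (see Wood [15], Beliakov [1] and formula (16) of [4]). We give a direct proof that includes boundary points. The set $Z$ in it is borrowed from the proof of Ekeland's principle [3].

**Lemma 5.1** *Let $F$ have the form (6), and let $H:=H^k$. For every $y\in F$ there is a local minimizer $z$ of $H$ on $F$ such that*
$$H(z)+p(y-z)\le H(y).\tag{7}$$

**Proof.** The set $Z$ of points $z\in F$ satisfying (7) is compact and contains $y$. Let $z$ minimize $H$ on $Z$, and suppose that $z$ is not a local minimizer of $H$ on $F$.

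Write $h_j=\min_i\ell_{ji}$, where $\ell_{ji}(x):=f(x^j)+C_i(x_i-x_i^j)$. Choose $u\in F$ with $H(u)<H(z)$, so close to $z$ that $\ell_{ji}(z)>H(z)$ implies $\ell_{ji}(u)>H(z)$ for all $j\le k$ and all $i$. Put $N:=\{i: u_i<z_i\}$. For each $j\le k$, pick an index $i(j)$ with $\ell_{j,i(j)}(u)=h_j(u)<H(z)$. By the choice of $u$, one of the following holds:

(a) $\ell_{j,i(j)}(z)<H(z)$;

(b) $\ell_{j,i(j)}(z)=H(z)$ and $i(j)\in N$.

Since $u$ and $z$ are distinct points of $E$, the set $N$ is nonempty and $u_r>z_r$ for some $r$. For $t>0$, define $w\in E$ by
$$w_i:=z_i-\frac{t}{C_i}\ \ (i\in N),\qquad w_r:=z_r+\sum_{i\in N}\frac{t}{C_i},\qquad w_i:=z_i\ \text{ otherwise}.$$
Then $p(z-w)=t$. For small $t$, each $w_i$ lies between $z_i$ and $u_i$, so $w\in F$. For small $t$ we also have $\ell_{j,i(j)}(w)\le H(z)-t$ for every $j\le k$, by continuity in case (a) and with equality in case (b). Thus $H(w)\le H(z)-t$, and
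$$H(w)+p(y-w)\le H(z)-t+p(y-z)+p(z-w)\le H(y).$$
So $w\in Z$ and $H(w)<H(z)$, contrary to the choice of $z$. $\square$

The second lemma is a form of the classical necessary condition $\partial g(y)\subset\partial\psi(y)$ at a minimizer of $\psi-g$ (see [5, 14]). We write $\operatorname{ri}$ for the relative interior.

**Lemma 5.2** *Let $F\subset D$ be convex, $\psi$ be $p$-Lipschitz and $g$ be convex on $F$. If $y\in\operatorname{ri}F$ minimizes $\psi-g$ on $F$, then*
$$g(y)-g(z)\le p(y-z)\quad\text{for all }z\in F.\tag{8}$$

**Proof.** For small $t>0$, the point $w:=y+t(y-z)$ lies in $F$. Using in turn the convexity of $g$, the minimality of $y$ and (2), we obtain
$$t\big(g(y)-g(z)\big)\le g(w)-g(y)\le\psi(w)-\psi(y)\le t\,p(y-z).\qquad\square$$

**Theorem 5.1** *Let $D$ have the form (6), $f$ be $p$-Lipschitz, and $g$ be convex and continuous on $D$.*

*i) The minimum in rule (F) is attained, and every step of (F) is a step of (G).*

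*ii) If $g$ is also $p$-Lipschitz, then the minimum in rule (L) is attained, and every step of (L) is a step of (G).*

*iii) If (1) has a global minimizer in $\operatorname{ri}D$, then every infinite sequence generated by rule (L) satisfies (4).*

*In each case, every limit point of the iterates is a global minimizer of (1).*

**Proof.** Suppose that a face $F$ of $D$ and a point $y\in F$ satisfy (8). Lemma 5.1 then gives a local minimizer $z$ of $H^k$ on $F$ with
$$H^k(z)-g(z)\le H^k(z)+p(y-z)-g(y)\le H^k(y)-g(y).\tag{9}$$

i) Let $y$ minimize $H^k-g$ on $D$, and let $F$ be the face with $y\in\operatorname{ri}F$. By (3) and the subadditivity of $p$, each $h_j$ is $p$-Lipschitz, and hence so is $H^k$. Lemma 5.2 with $\psi=H^k$ gives (8). By (9), the point $z$ also minimizes $H^k-g$ on $D$.

ii) Take the same $y$ and $F=D$. Now (8) holds by assumption, and (9) again shows that $z$ minimizes $H^k-g$ on $D$.

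iii) Take $F=D$ and a global minimizer $y\in\operatorname{ri}D$ of (1). Lemma 5.2 with $\psi=f$ gives (8). By rule (L), (9) and $H^k\le f$,
$$H^k(x^{k+1})-g(x^{k+1})\le H^k(z)-g(z)\le f(y)-g(y)=\mu.$$

The last assertion follows from Theorem 4.1. $\square$

## 6 Discussion and concluding remarks

The proof in [4] introduces two sequences of bounds and establishes two lemmas and a corollary about them. It then linearizes the support functions by supergradients, bounds these uniformly, and compares upper and lower limits. The proof of Theorem 4.1 replaces all of this by (5). The saving comes from evaluating the earlier support function at the later point. The resulting expression $f(x)-p(x-y)-g(y)$ is one fixed continuous function of $(x,y)$, and it equals the objective when $x=y$.

The argument of [9, Section 7] starts from the same comparison and continues with a Taylor estimate and a packing bound. It yields an iteration bound, which we do not claim, but it concerns gradient cuts of a smooth convex function. For the statement about limit points, neither of these further steps is needed, and $f$, $g$ and $D$ need not be convex.

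Section 5 addresses a question that the proof in [4] passes over, namely whether a search among local minimizers of $H^k$ solves the relaxed problem. In general it does not. For convex $g$ on a simplex or a box, it does when all faces are searched, or when the constants $C_i$ are large enough for $g$ as well as for $f$. These results concern the selection rules as stated above. We make no claim about the cost of rule (F), or about the software and numerical results of [4].
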